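\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\g}{\mathfrak g}
\newcommand{\h}{\mathfrak h}
\newcommand{\s}{\mathfrak s}
\newcommand{\m}{\mathfrak m}
\newcommand{\n}{\mathfrak n}
\newcommand{\e}{\epsilon}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cM}{\mathcal M}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Beyond the Lie algebra criterion]
{Beyond the Lie algebra criterion:\\ control time and distance to uncontrollability}
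\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lie algebra criterion decides whether a quantum system can be controlled, but gives no estimate of the time required. A system at distance $\delta$ from an uncontrollable one is known to need a time of order at least $1/\delta$. We prove the converse up to a quasi-polynomial factor: a closed $N$-level system performs every unitary transformation, exactly up to a global phase, within time $\exp(C\log^3N)/\delta$, where $C$ is an absolute constant. The control may enter through arbitrary real functionals, bounded or not. It is piecewise constant, with no limit on the number of switches. Analogous results hold for the wave function and on every compact connected simple Lie group. The main step is a stability theorem that produces an exact proper Lie subalgebra from an approximate symmetry.
\end{abstract}

\maketitle
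\tableofcontents

\section{Background on quantum control}

Shaped pulses are used to steer chemical reactions, to orient molecules and to operate quantum gates. In each of these tasks the pulse competes with decoherence, so a transformation is useful only if it can be completed early enough. The necessary duration is hard to predict, especially in strong fields, where polarizability terms make the Hamiltonian a nonlinear function of the control.

For a system with finitely many levels, a Lie algebra computation settles whether every transformation can be obtained at all. Turinici~\cite{Tur} showed that this remains true for an arbitrary nonlinear dependence on the control. However, almost all systems pass this test, including many that are far too slow to be used. The familiar causes of slowness, such as weak couplings, weak anharmonicity or crowded spectral lines, have one feature in common: a small change of the Hamiltonian destroys controllability. Burgarth, Borggaard and Zimbor\'as~\cite{BBZ} turned this observation into a lower bound on the time $T$ needed to produce all gates, in terms of the size $\delta$ of the smallest such change.

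We show that there is no other cause of slowness, up to a factor quasi-polynomial in the number $N$ of levels. For every closed $N$-level system with piecewise constant controls and unrestricted switching,
\begin{equation}\label{eq:intro}
\frac1{2\delta}\ \le\ T\ \le\ \frac{\exp(C\log^3N)}{\delta}.
\end{equation}
The upper bound is the main result of the paper. Its constant does not depend on the norms or spectra of the Hamiltonians, on the set of control values, or on the way the control enters.

\section{Background on controllability criteria}

Let $G$ be a compact connected Lie group with Lie algebra $\g$ and unit $e$. We consider
\begin{equation}\label{eq:sys}
\frac{dx}{dt}=X(\e(t))\,x,\qquad x(0)=e,\qquad X(v)=\sum_{k=1}^LF_k(v)B_k .
\end{equation}
Here $B_k\in\g$, the control $\e$ is piecewise constant with values in an arbitrary set $V$, and the functionals $F_k:V\to\RR$ are linearly independent. A drift corresponds to a constant functional. The set of states attained in time at most $t$ is denoted by $\cR_t$.

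\subsection{Qualitative criteria}

The following result extends the bilinear criterion of Jurdjevic and Sussmann~\cite{JS}.

\begin{thm}[\cite{Tur}]\label{thm:tur}
System~\eqref{eq:sys} is controllable if and only if $B_1,\dots,B_L$ generate $\g$.
\end{thm}

From now on $\g$ is \emph{simple}, of dimension $d\ge3$. Let $\cS$ be the space of traceless operators on $\g$ that are symmetric for an invariant scalar product. For $Y\in\g$ and an operator $A$ on $\g$ we write
$$Y\cdot A=[\ad Y,A].$$
A subset of $\g$ fails to generate $\g$ exactly when it annihilates some nonzero $Q\in\cS$. Indeed, $\g$ itself annihilates none, by simplicity, while a nonzero proper subalgebra annihilates the traceless part of the projector onto it. This is a form of the quadratic symmetry criterion of Zeier and Schulte-Herbr\"uggen~\cite{ZS}.

\subsection{Control time}

Let $\|Y\|$ be the operator norm of $\ad Y$. For $Y=-iH\in su(N)$ this is the difference between the extreme eigenvalues of $H$.

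\begin{defn}
The \emph{control time} of~\eqref{eq:sys} is $T=\inf\{t:\cR_t=G\}$. Its \emph{distance to uncontrollability} is
\begin{equation}\label{eq:delta}
\delta=\inf_{B'}\ \sup_{v\in V}\|X(v)-X'(v)\|,\qquad X'(v)=\sum_kF_k(v)B_k',
\end{equation}
where the infimum is over all $B_1',\dots,B_L'\in\g$ that do not generate $\g$.
\end{defn}

Both numbers belong to $[0,\infty]$, and we set $1/0=\infty$, $1/\infty=0$. By Theorem~\ref{thm:tur}, the systems $X'$ in~\eqref{eq:delta} are precisely the uncontrollable systems with the given functionals. The next bound is due to~\cite{BBZ} for bilinear systems on $SU(N)$. We include a proof in the present setting.

\begin{lem}\label{lem:lower}
$T\ge 1/(2\delta)$.
\end{lem}

\begin{proof}
Let $P$ be the orthogonal projector onto a nonzero proper subalgebra containing the $B_k'$. Along a trajectory, the derivative of $\Ad_x^{-1}P\Ad_x$ has the same operator norm as $[\ad(X-X'),P-\frac12]$, which is at most $\|X-X'\|$. The Haar average of $\Ad_g^{-1}P\Ad_g$ is a scalar, hence at distance at least $1/2$ from $P$. So some $g$ moves $P$ by at least $1/2$.
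\end{proof}

Other lower bounds appear in~\cite{GR,WB,LWB}. Minimal times are known for particular systems, notably those associated with symmetric spaces~\cite{KBG}, and Agrachev and Chambrion~\cite{AC} estimate the time for a class of single-input systems. Lloyd and Maity~\cite{LM} reach all gates by repeating a sequence that covers a small ball, whose radius depends on the system and is not estimated.

The work closest to a converse of Lemma~\ref{lem:lower} is that of Wiedmann and Burgarth~\cite{WB}. They restore a weakly broken quadratic symmetry by perturbing the drift. In our notation, their bound on the perturbation involves the inverse of the smallest nonzero singular value of $Y\mapsto Y\cdot Q$, which can be arbitrarily large. Thus one has in general to replace $Q$ by another symmetry. The difficulty is that these singular values can be spread over a number of scales comparable to $d$. Looking for a gap among them by the pigeonhole principle would cost a factor $\exp(Cd\log d)$, doubly exponential in the number of qubits. We will show by an entropy argument that $C\log^2d$ scales are enough.

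\section{Criteria for the control time}

We first bound $T$ in terms of approximate symmetries. We then prove the stability theorem, which converts this bound into one involving $\delta$.

The letter $C$ denotes absolute constants. We write $a\lesssim b$ if $a\le d^Cb$, and $A=\cO(b)$ if the norm of $A$ is $\lesssim b$. We realize $\g$ by skew-hermitian $N\times N$ matrices: as $su(N)$, $so(N)$ or $sp(N/2)$ if it is classical, and in the adjoint representation if it is exceptional. Then $N\le d$. Put
$$\langle A,B\rangle=N^{-1}\tr(A^*B),\qquad |A|^2=\langle A,A\rangle .$$
Distances in $\g$ and $G$ refer to this scalar product. For operators on $\g$, $|\cdot|$ is the Hilbert--Schmidt norm.

If $U\subset\g$ is a subspace, $P_U$ is the orthogonal projector onto $U$ and $\sum_{a\in U}$ is a sum over an orthonormal basis. We define an operator on $\g$ and a hermitian matrix by
$$\Delta_U=-\sum_{a\in U}(\ad a)^2,\qquad \Gamma_U=\sum_{a\in U}a^*a .$$
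Thus $\langle b,\Delta_Ub\rangle=\sum_{a\in U}|[a,b]|^2$. An operator inequality ``on $U$'' is an inequality between quadratic forms restricted to $U$. In the four realizations above, $\Delta_\g$ is the scalar $2N^2$, $N(N-2)$, $N(N+2)$ or $N$. In particular $\Delta_\g\ge1$ and $|Y|\lesssim\|Y\|\lesssim|Y|$.

If a subalgebra $\s$ satisfies $\Delta_\s\ge\kappa>0$ on $\s$, the corresponding groups have Ricci curvature at least $\kappa/4$. Myers' theorem therefore gives $\operatorname{diam}G\lesssim1$. Lichnerowicz' bound on the first eigenvalue gives, in every orthogonal representation $\pi$ of $\s$,
\begin{equation}\label{eq:lich}
\sum_{a\in\s}|\pi(a)z|^2\ge\frac\kappa4|z|^2\quad\text{for $z$ orthogonal to the invariant vectors.}
\end{equation}

\subsection{Approximate symmetries}

Set
$$\sigma=\inf_{Q\in\cS,\ |Q|=1}\ \sup_{v\in V}|X(v)\cdot Q| .$$

\begin{lem}\label{lem:frame}
Let $0<\sigma_0\le\sigma$ with $\sigma_0$ finite. There are $v_0\in V$ with $|X(v_0)|\gtrsim\sigma_0$, an integer $m\lesssim1$, a time $t\lesssim1/\sigma_0$ and $g_1,\dots,g_m\in\cR_t$ such that, with $Y=X(v_0)/|X(v_0)|$ and $Y_j=\Ad_{g_1\cdots g_j}Y$,
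$$\sum_{j=1}^m\langle\xi,Y_j\rangle^2\ge|\xi|^2\qquad\text{for all }\xi\in\g .$$
\end{lem}

\begin{proof}
Since $|X\cdot Q|\lesssim|X||Q|$, a suitable $v_0$ exists. We use the Steiner point, as is done in~\cite{BKLLS} for nested convex sets. Let $n=\dim\cS$. For a compact convex $K\subset\cS$ with support function $h_K$, put
$$w(K)=\int h_K(u)\,du,\qquad p(K)=n\int h_K(u)\,u\,du,$$
where $du$ is the uniform probability on the unit sphere of $\cS$. The point $p(K)$ belongs to $K$ and is equivariant under orthogonal maps~\cite{Sch}. If $K\subset K'$, then $|p(K')-p(K)|\le n(w(K')-w(K))$.

Let $K_s$ be the closed convex hull of the operators $\Ad_gY\otimes\Ad_gY-\frac1d\mathrm{Id}$ with $g\in\cR_s$, and let $t=4nd/\sigma_0$. The function $s\mapsto w(K_s)$ is nondecreasing with values in $[0,1]$, so at some $s\in(0,t)$ it has a derivative not exceeding $1/t$. For $v\in V$ and $\tau>0$, both $K_s$ and its image under $e^{\tau X(v)}$ lie in $K_{s+\tau}$, and they have the same $w$. Hence $e^{\tau X(v)}$ moves $p=p(K_s)$ by at most $2n(w(K_{s+\tau})-w(K_s))$. Letting $\tau\to0$ gives $|X(v)\cdot p|\le2n/t$ for all $v$, and therefore $|p|\le1/(2d)$. As $p\in K_t$, we conclude that
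\begin{equation}\label{eq:escape}
\text{for each unit $\xi\in\g$ there is $g\in\cR_t$ with }\langle\xi,\Ad_gY\rangle^2\ge1/(3d).
\end{equation}

Now choose the $g_j$ successively, and let $A_j=\mathrm{Id}+\sum_{i\le j}Y_i\otimes Y_i$. If $A_j$ has a unit eigenvector $\xi$ with eigenvalue less than $2$, choose $g_{j+1}$ by applying~\eqref{eq:escape} to $\Ad_{g_1\cdots g_j}^{-1}\xi$. Then
$$\det A_{j+1}/\det A_j=1+\langle Y_{j+1},A_j^{-1}Y_{j+1}\rangle\ge1+1/(6d).$$
Since $\det A_j\le(1+j)^d$, we reach $A_m\ge2$ for some $m\le Cd^3$.
\end{proof}

\begin{lem}\label{lem:cover}
Let $\cM$ be the group $G$ or, when $G=SU(N)$, the unit sphere of $\CC^N$. Let $Y=X(v_0)/a$ with $a>0$ and $|Y|\le2$, let $g_1,\dots,g_m\in\cR_t$, and put $Y_j=\Ad_{g_1\cdots g_j}Y$. Suppose that, for the Riemannian metric of $\cM$,
\begin{equation}\label{eq:span}
\sum_j\langle\xi,Y_jx\rangle^2\ge\tfrac14|\xi|^2\qquad\text{for all }x\in\cM,\ \xi\in T_x\cM .
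\end{equation}
Then $\cR_{t'}x=\cM$ for all $x\in\cM$, where $t'=(md)^C(t+1/a)$.
\end{lem}

\begin{proof}
Let $\rho=(md)^{-C}$. For $s\in[0,\rho]^m$, the element
$$U(s)=g_1e^{s_1Y}\cdots g_me^{s_mY}=e^{s_1Y_1}\cdots e^{s_mY_m}\,g_1\cdots g_m$$
is attained within time $m(t+1/a)$. We have $\partial_{s_j}U\,U^{-1}=Y_j+\cO(m\rho)$. So, if $C$ is large, the differential of $s\mapsto U(s)x$ has a right inverse of norm at most $4$ throughout the cube. Lifting geodesics from the center $s^0$ of the cube, we see that the image contains the open ball of radius $\rho/8$ about $U(s^0)x$. This holds for every $x$, and $U(s^0)$ is an isometry. Thus $k$ repetitions cover the ball of radius $k\rho/8$ about $U(s^0)^kx$. Since $\operatorname{diam}\cM\lesssim1$, the lemma follows.
\end{proof}

The two lemmas, with $\cM=G$, give a first criterion.

\begin{prop}\label{prop:gap}
$T\lesssim1/\sigma$.
\end{prop}

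\subsection{Two perturbation lemmas}

The first lemma is a quantitative version of the cohomological rigidity of semisimple subalgebras (see~\cite{Ric}). Its proof is Koszul's computation of the Laplacian on forms~\cite{Kos}, with error terms.

\begin{lem}\label{lem:almost}
There is an absolute constant $C_0$ with the following property. Let $I\subset\g$ be a nonzero subspace and $\kappa>0$. Suppose that $0.8\kappa\le\Delta_I\le\kappa$ on $I$, and that $\dist([a,b],I)\le\theta$ for all unit $a,b\in I$, where $\theta\le d^{-C_0}\kappa^2$. Then there is a subalgebra $\s$ with $\dim\s=\dim I$ and $|P_\s-P_I|\lesssim\theta/\sqrt\kappa$.
\end{lem}

\begin{proof}
Note that $\kappa\lesssim1$. For $a,b\in I$, split $[a,b]=\{a,b\}+\beta(a,b)$ along $I\oplus I^\perp$, and let $\rho_a$ be the compression of $\ad a$ to $I^\perp$. Let $(a_i)$ be an orthonormal basis of $I$, $\rho_i=\rho_{a_i}$ and $c_{ijk}=\langle[a_i,a_j],a_k\rangle$. The array $c$ is totally antisymmetric.

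We work with alternating forms on $I$ with values in $I^\perp$, normalized so that $|\beta|^2=\sum_{i<j}|\beta(a_i,a_j)|^2$. Let $\varepsilon_i$ and $\iota_i$ be the exterior and interior products by $a_i$, and set
$$\alpha_i=\sum_{j,k}c_{ijk}\varepsilon_k\iota_j,\qquad D_0=\tfrac12\sum_i\varepsilon_i\alpha_i,\qquad D=D_0+\sum_i\varepsilon_i\rho_i .$$
Thus $D$ is given by the usual coboundary formula. On $1$-forms,
$$D\phi(a,b)=\rho_a\phi(b)-\rho_b\phi(a)-\phi(\{a,b\}).$$
This is the first variation of $\beta$ when $I$ is replaced by the graph of $t\phi$. Hence the function $f(I)=|\beta|^2$ on the Grassmannian has gradient $2D^*\beta$.

The $I^\perp$-component of the Jacobi identity says that $D\beta=0$. The Jacobi identity also shows that $[\rho_a,\rho_b]=\rho_{\{a,b\}}+\cO(\theta)$ for unit $a,b$, and that $\{\cdot,\cdot\}$ satisfies the Jacobi identity up to $\cO(\theta)$. Using the relation $D_0\iota_i+\iota_iD_0=\alpha_i$, which is exact, we obtain
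\begin{align*}
DD^*+D^*D&=-\sum\rho_i^2-\sum\alpha_i\rho_i+D_0D_0^*+D_0^*D_0+\cO(\theta)\\
&=-\sum(\rho_i+\tfrac12\alpha_i)^2+E+\cO(\theta),
\end{align*}
where $E=D_0D_0^*+D_0^*D_0+\frac14\sum\alpha_i^2$. The first term is nonnegative, because $\rho_i$ and $\alpha_i$ are skew.

To bound $E$ from below, take a scalar $2$-form $B=(B_{ij})$ with $|B|=1$, and put
$$u_1=\sum_{i,j,l}\Big(\sum_kc_{ijk}B_{kl}\Big)^2,\qquad u_2=\sum_m\Big(\sum_{i,j}c_{mij}B_{ij}\Big)^2,$$
$$u_3=\sum_{i,j,k,l,m}c_{mik}c_{mjl}B_{kj}B_{il}.$$
Expanding the squares gives $|D_0B|^2=u_1/2+u_3$, $|D_0^*B|^2=u_2/4$ and $\sum|\alpha_iB|^2=u_1+u_3$. The approximate Jacobi identity gives $u_2+2u_3=\cO(\theta)$. Therefore
$$\langle B,EB\rangle=\tfrac18(2u_1-u_2)+\cO(\theta).$$
The matrix $(\sum_{i,j}c_{ijk}c_{ijl})_{k,l}$ represents $\Delta_I$ on $I$ up to $\cO(\theta)$, so its spectrum lies in $[0.75\kappa,1.1\kappa]$. Hence $u_1\ge1.5\kappa$ and $u_2\le2.2\kappa$. Applying this to the components of $\beta$, we get for large $C_0$
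$$|D^*\beta|^2\ge\kappa|\beta|^2/20,\qquad\text{that is,}\qquad|\nabla f|^2\ge\kappa f/5 .$$

The same proof applies to every $I'$ with $f(I')\le f(I)$ and $|P_{I'}-P_I|\le d^{-C}\kappa$. While the descending gradient flow of $f$ issued from $I$ stays in this region, it satisfies $-\frac{d}{dt}\sqrt f\ge\sqrt{\kappa/20}\,|\nabla f|$. Its length is therefore $\cO(\theta/\sqrt\kappa)$. For large $C_0$ it never leaves the region, and it converges to a zero of $f$, which is a subalgebra.
\end{proof}

The second lemma turns an approximate inclusion into an inequality without additive error. This is what will allow Hamiltonians of arbitrary size.

\begin{lem}\label{lem:linear}
There is an absolute constant $C_1$ with the following property. Let $\h$ be a proper subalgebra, $U$ a subspace and $\gamma>0$. Suppose that $\Delta_U\ge\gamma$ on $\h^\perp$, and that $\dist(a,\h)\le\theta$ for all unit $a\in U$, where $0<\theta\le d^{-C_1}\gamma^2$. Then some conjugate $\h'$ of $\h$ satisfies
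$$\dist(Y,\h')\lesssim|Y\cdot P_U|/\gamma\qquad\text{for all }Y\in\g .$$
\end{lem}

\begin{proof}
Note that $\gamma\lesssim1$. Let $E=P_{\h^\perp}$ and $f(g)=\sum_{a\in U}|E\Ad_ga|^2$. For $Z\in\h^\perp$ we have $[Z,\h]\subset\h^\perp$, so $E[Z,a]=[Z,a]+\cO(\theta|Z|)$ for unit $a\in U$. Consequently
$$\sqrt{f(e^Z)}\ge\sqrt\gamma\,|Z|-d^C(\theta+|Z|^2),\qquad\sqrt{f(e)}\lesssim\theta .$$
For large $C_1$, the function $Z\mapsto f(e^Z)$ thus has a local minimum on $\h^\perp$ at some $Z_0=\cO(\theta/\sqrt\gamma)$, with $f(e^{Z_0})\le f(e)$. The function $f$ is invariant under left multiplication by $\exp\h$, and $(Z',Z)\mapsto e^{Z'}e^Z$ is a submersion of $\h\times\h^\perp$ at $(0,Z_0)$. So $e^{Z_0}$ is a critical point of $f$ on $G$.

Conjugating $\h$ by $e^{-Z_0}$, we may assume that $e$ is critical. The hypotheses then hold with $\cO(\theta)$ and $\gamma/2$ in place of $\theta$ and $\gamma$. Criticality means that $\tr(E\,(Z\cdot P_U))=0$ for all $Z\in\g$. Hence the bilinear form
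$$b(Y,Z)=\tr\big(E\,(Z\cdot(Y\cdot P_U))\big)=-\tr\big((Z\cdot E)(Y\cdot P_U)\big)$$
is symmetric. It vanishes when $Z\in\h$, and so also when $Y\in\h$. For $Z=EY$ this gives $b(Z,Z)=b(Y,Z)\lesssim|Z|\,|Y\cdot P_U|$. On the other hand,
$$b(Z,Z)=\frac{d^2}{dt^2}\Big|_{t=0}f(e^{tZ})=2\langle Z,\Delta_UZ\rangle+\cO(\theta|Z|^2)\ge\frac\gamma2|Z|^2 .$$
The two inequalities bound $|Z|=\dist(Y,\h)$ as claimed.
\end{proof}

\subsection{From approximate symmetries to subalgebras}

\begin{thm}\label{thm:stab}
Let $\g$ be a compact simple Lie algebra of dimension $d$. For every $Q\in\cS$ with $|Q|=1$ there is a proper subalgebra $\h\subset\g$, possibly zero, such that
$$\dist(Y,\h)\le\exp(C\log^3d)\,|Y\cdot Q|\qquad\text{for all }Y\in\g .$$
\end{thm}

The plan is to filter $\g$ according to the size of $|Y\cdot Q|$, much as one does for degenerating homogeneous metrics~\cite{BWZ}. If the Killing form changes little across a few scales, we will extract an approximate subalgebra. Each range of scales where it changes substantially lets us store a fixed amount of information in a quantum state of dimension $N^2$, and this limits the number of such ranges. The latter argument is modelled on Nayak's bound for random access codes~\cite{Nay}.

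\begin{proof}
\emph{Step 1: the filtration.} Put $q(Y)=|Y\cdot Q|$. For an operator $A$ on $\g$, let $\ell(A)$ be the best constant in $|Y\cdot A|\le\ell(A)q(Y)$. For an $N\times N$ matrix $A$, define $\ell(A)$ in the same way with $[Y,A]$. Then $\ell$ is subadditive and obeys the Leibniz inequality. Since $\Delta_U$ and $\Gamma_U$ are linear equivariant functions of $P_U$,
$$\ell(\Delta_U)+\ell(\Gamma_U)\lesssim\ell(P_U).$$
We will use the following way of \emph{cutting} the spectrum of a symmetric operator $A$ on $\g$. Any interval of length $\gamma$ contains an open subinterval of length $\gamma/(d+1)$ free of eigenvalues. If $P$ is the spectral projector on either side of its midpoint, comparison of matrix entries in an eigenbasis gives
\begin{equation}\label{eq:cut}
\ell(P)\lesssim\ell(A)/\gamma .
\end{equation}

Let $S\ge0$ be the symmetric operator with $|SY|=q(Y)$, so that $\langle S^2a,b\rangle=\langle a\cdot Q,b\cdot Q\rangle$. Let $a,b$ be unit eigenvectors of $S$ with eigenvalues $s_a,s_b$. As $S^2$ is an equivariant quadratic function of $Q$,
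\begin{align*}
|s_a^2-s_b^2|\,|\langle[Y,a],b\rangle|&=|\langle a\cdot(Y\cdot Q),b\cdot Q\rangle+\langle a\cdot Q,b\cdot(Y\cdot Q)\rangle|\\
&\lesssim(s_a+s_b)\,q(Y).
\end{align*}
Hence $\ell(S)\lesssim1$. Also $\tr S^2\ge1/4$ by~\eqref{eq:lich}, since $\cS$ contains no nonzero invariant vector.

We shall choose a large absolute constant $c_1$, and then large absolute constants $c_2,c_3$. The exponents hidden in $\lesssim$ and $\cO$ do not depend on them. Let
$$R=d^{c_2},\qquad J=\lceil c_3\log^2d\rceil .$$
For $0\le j\le2J$, cut the spectrum of $S$ at a point $r_j\in[R^{j-2J-1},2R^{j-2J-1}]$. Let $W_j$ be the spectral subspace below $r_j$, and $P_j=P_{W_j}$. Then $W_0\subset\dots\subset W_{2J}\ne\g$, and
\begin{equation}\label{eq:levels}
\ell(P_j)\lesssim1/r_j,\qquad q(a)\le r_j|a|\ \text{ on }W_j,\qquad r_j\le2r_{j+1}/R .
\end{equation}
Since $1/r_0\le R^{2J+1}\le\exp(C\log^3d)$, it suffices to find a proper $\h$ with
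\begin{equation}\label{eq:goal}
\dist(Y,\h)\lesssim d^{2c_1}q(Y)/r_0 .
\end{equation}
Let $\kappa_j$ be the largest eigenvalue of $P_j\Delta_{W_j}P_j$. This sequence is nondecreasing, and $\kappa_j\lesssim1$.

\smallskip
\emph{Step 2: three cases in which \eqref{eq:goal} is immediate.} If $W_0=0$, take $\h=0$.

Suppose next that $W_0\ne0$ and $\kappa_0\le d^{-c_1}$. Take a unit $A\in W_0$, a maximal abelian subalgebra containing it, and positive roots for which $A$ is dominant. Since $\|A\|\gtrsim1$ and roots have height at most $d$, some simple root $\alpha$ has $|\alpha(A)|\gtrsim1$. Let $\h$ be spanned by the abelian subalgebra and the root planes of the roots not involving $\alpha$. This proper subalgebra contains $A$, and $|[A,Z]|\gtrsim|Z|$ on $\h^\perp$. So $\Delta_{W_0}\gtrsim1$ on $\h^\perp$, and $\dist(b,\h)\lesssim|[A,b]|\le\sqrt{\kappa_0}$ for unit $b\in W_0$. We fix $c_1$ so large that Lemma~\ref{lem:linear} applies with $U=W_0$. It gives~\eqref{eq:goal}.

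Suppose finally that $\g$ is classical and that a subspace $U$ satisfies
\begin{equation}\label{eq:nonflat}
\ell(P_U)\lesssim d^{c_1}/r_0,\qquad\|\Gamma_U\|_\op>2\dim U .
\end{equation}
The mean eigenvalue of $\Gamma_U$ is $\dim U\ge1$, so its spectrum has a gap of length at least $1/N$. The spectral projector $\Pi\ne0,1$ on one side of this gap satisfies $\ell(\Pi)\lesssim d^{c_1}/r_0$. In the orthogonal and symplectic cases, $\Pi$ commutes with the real or quaternionic structure, as $\Gamma_U$ does. Hence, for all classical $\g$,
$$\Pi Y\Pi+(1-\Pi)Y(1-\Pi)\in\h:=\{Z\in\g:[Z,\Pi]=0\},$$
and $\dist(Y,\h)\le|[Y,\Pi]|$. As $\g$ is irreducible on $\CC^N$, the subalgebra $\h$ is proper, and~\eqref{eq:goal} holds.

From now on we exclude these cases. In particular $\kappa_0>d^{-c_1}$.

\smallskip
\emph{Step 3: counting scales.} For $1\le i\le J$, let $\m_i$ be the orthogonal complement of $W_{2i-2}$ in $W_{2i}$. Call $i$ \emph{good} if
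$$\Delta_{\m_i}\le\kappa_{2i}/100\quad\text{on }W_{2i},$$
and \emph{bad} otherwise. We claim that some index is good. If $\g$ is exceptional, it suffices to have $J>248$, for then some $\m_i$ is zero. So let $\g$ be classical.

The numbers $\kappa_{2i}$ lie in at most $C\log d$ intervals of the form $(\kappa/2,\kappa]$. Fix such an interval, and consider the bad indices $i$ with $\kappa_{2i}\in(\kappa/2,\kappa]$, assuming that there are some. Let $i_*$ be the largest one and $\mathcal B$ the set of the others. We will show that $\#\mathcal B\le C\log N$, which proves the claim when $c_3$ is large.

For $i\in\mathcal B$, cut the spectrum of $P_{2i}\Delta_{\m_i}P_{2i}$ in $[\kappa_{2i}/200,\kappa_{2i}/100]$, and let $U_i\subset W_{2i}$ be the spectral subspace above the cut. It is nonzero since $i$ is bad, and $\Delta_{\m_i}\ge\kappa/400$ on $U_i$. By~\eqref{eq:cut}, $U_i$ satisfies the first condition in~\eqref{eq:nonflat}. Hence $\|\Gamma_{U_i}\|_\op\le2\dim U_i$. Consider the hermitian operator on $\CC^N\otimes\CC^N$
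$$O_i=\frac1{\dim U_i}\sum_{b\in U_i}b\otimes\bar b .$$
From $\pm2\,b\otimes\bar b\le b^*b\otimes1+1\otimes\overline{b^*b}$ we get $\|O_i\|_\op\le2$.

For $z\in\{0,1\}^{\mathcal B}$, let $\Delta^z=\sum_{i\in\mathcal B}z_i\Delta_{\m_i}$. We have $0\le\Delta^z\le\Delta_{W_{2i_*}}\le\kappa$ on $W_{2i_*}$. Moreover $\m_i\subset W_{2i_*-2}$ for $i\in\mathcal B$, so by~\eqref{eq:levels} the operator $\Delta^z$ commutes with $P_{2i_*}$ up to $\cO(1/R)$. For large $c_2$ it follows that $|\Delta^zb|\le2\kappa$ for all unit $b\in W_{2i_*}$. The inequalities $0\le e^{-x}-1+x\le x^2/2$, $x\ge0$, then give for such $b$
\begin{equation}\label{eq:taylor}
0\le\langle b,e^{-t\Delta^z}b\rangle-1+t\langle b,\Delta^zb\rangle\le2t^2\kappa^2 .
\end{equation}

Take $t=1/(1600\kappa)$. Extend $\Delta^z$ to all complex $N\times N$ matrices by the same double commutator formula, and let $\Phi_z=e^{-t\Delta^z}$. Each $e^{t(\ad a)^2}$ is a Gaussian average of unitary conjugations. By the Trotter formula, the self-adjoint map $\Phi_z$ is therefore completely positive and trace preserving. With $\Omega=N^{-1/2}\sum_ke_k\otimes e_k$, the operator $\omega_z=(\Phi_z\otimes\mathrm{id})(\Omega\Omega^*)$ is a density matrix, and
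$$\tr(\omega_zO_i)=\frac1{\dim U_i}\sum_{b\in U_i}\langle b,\Phi_zb\rangle .$$
By~\eqref{eq:taylor}, changing $z_i$ from $0$ to $1$, with the other coordinates fixed, lowers this number by at least
$$t\kappa/400-2t^2\kappa^2=1/1280000=:c_0 .$$

Let $\mathrm{Ent}$ be the von Neumann entropy. If two density matrices satisfy $\tr((\omega-\omega')O_i)\ge c_0$, their difference has trace norm at least $c_0/2$. The quantum Pinsker inequality, applied to each of them and their mean, gives
$$\mathrm{Ent}\Big(\frac{\omega+\omega'}2\Big)\ge\frac{\mathrm{Ent}(\omega)+\mathrm{Ent}(\omega')}2+\frac{c_0^2}{32}.$$
Average $\omega_z$ over the coordinates of $z$, one at a time. The inequality applies at each stage, so the full average has entropy at least $c_0^2\,\#\mathcal B/32$. No state on $\CC^N\otimes\CC^N$ has entropy above $2\log N$. This proves the claim.

\smallskip
\emph{Step 4: a good index yields a subalgebra.} Let $i$ be good. Write
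$$W'=W_{2i-2},\quad W''=W_{2i-1},\quad W=W_{2i},\quad\kappa=\kappa_{2i},\quad\eta=1/(\kappa R),$$
and let $\n\subset\m_i$ be the orthogonal complement of $W''$ in $W$. Cut the spectrum of $P_W\Delta_WP_W$ in $[0.9\kappa,0.95\kappa]$, and let $I$ be the spectral subspace above the cut. Then $0\ne I\subset W$ and $\ell(P_I)\lesssim1/(\kappa r_{2i})$. By~\eqref{eq:levels}, for unit vectors $a$,
\begin{equation}\label{eq:inv}
|a\cdot P_I|\lesssim\eta\quad\text{if }a\in W'',\qquad|a\cdot P_\n|\lesssim\eta\quad\text{if }a\in W' .
\end{equation}
Let $U$ be $I$ or $\n$, and let $b\in U$ be a unit vector. From~\eqref{eq:inv} and the identity $\langle[a,b],b'\rangle=\langle a,[b,b']\rangle$ we obtain
\begin{equation}\label{eq:exch}
\langle b,\Delta_{W'}b\rangle=\sum_{a\in W'}\sum_{b'\in U}\langle[a,b],b'\rangle^2+\cO(\eta)\le\langle b,\Delta_Ub\rangle+\cO(\eta).
\end{equation}
Since $\kappa>d^{-c_1}$, all errors below can be made smaller than any fixed negative power of $d$ by the choice of $c_2$. The index $i$ being good, \eqref{eq:exch} with $U=\n$ gives
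$$\Delta_{W'}\le0.02\kappa\ \text{ on }\n,\qquad\text{whereas}\qquad\Delta_{W'}=\Delta_W-\Delta_{\m_i}\ge0.89\kappa\ \text{ on }I .$$
Then~\eqref{eq:exch} with $U=I$ gives $0.8\kappa\le\Delta_I\le\kappa$ on $I$.

By~\eqref{eq:inv}, $\Delta_{W'}$ commutes with $P_I$ and $P_\n$ up to $\cO(\eta)$. So $A=P_IP_\n$ satisfies
$$(P_I\Delta_{W'}P_I)A-A(P_\n\Delta_{W'}P_\n)=\cO(\eta).$$
Taking the Hilbert--Schmidt product with $A$ yields $0.87\kappa|A|^2\lesssim\eta|A|$. Thus every unit $b\in I$ is within $\cO(\eta/\kappa)$ of $W''$. Using~\eqref{eq:inv} once more, we get $|b\cdot P_I|\lesssim\eta/\kappa$, that is,
$$\dist([b,b'],I)\lesssim\eta/\kappa\qquad\text{for all unit }b,b'\in I .$$

Lemma~\ref{lem:almost} now provides a subalgebra $\s$ with $|P_\s-P_I|\lesssim\eta\kappa^{-3/2}$. It has the dimension of $I$, so $0\ne\s\ne\g$, and $\Delta_\s\ge\kappa/2$ on $\s$. Let $\h$ be the sum of $\s$ and its centralizer. This subalgebra is proper, since otherwise $\s$ would be an ideal of $\g$. By~\eqref{eq:lich}, $\Delta_\s\ge\kappa/8$ on $\h^\perp$, and hence $\Delta_I\ge\kappa/10$ on $\h^\perp$. Lemma~\ref{lem:linear}, with $U=I$, gives a conjugate $\h'$ such that
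$$\dist(Y,\h')\lesssim\ell(P_I)\,q(Y)/\kappa\lesssim q(Y)/(\kappa^2r_{2i}).$$
This is~\eqref{eq:goal}.
\end{proof}

We can now state the general criterion.

\begin{thm}\label{thm:main}
Let~\eqref{eq:sys} be posed on a compact connected Lie group with simple Lie algebra of dimension $d$, with piecewise constant controls taking values in an arbitrary set. Then
$$\frac1{2\delta}\le T\le\frac{\exp(C\log^3d)}\delta .$$
\end{thm}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. Given a unit $Q\in\cS$, take $\h$ from Theorem~\ref{thm:stab} and put $B_k'=P_\h B_k$. These elements do not generate $\g$, and $X'(v)=P_\h X(v)$. Hence $\delta\le\exp(C\log^3d)\sup_v|X(v)\cdot Q|$. Taking the infimum over $Q$, we get
\begin{equation}\label{eq:ds}
\delta\le\exp(C\log^3d)\,\sigma ,
\end{equation}
and Proposition~\ref{prop:gap} concludes the proof.
\end{proof}

\section{Applications to quantum control}

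Let $N\ge2$, and consider the Hamiltonian
\begin{equation}\label{eq:ham}
H(\e)=H_0+F_1(\e)\mu_1+\dots+F_L(\e)\mu_L,\qquad\e\in V,
\end{equation}
where $H_0,\mu_1,\dots,\mu_L$ are hermitian $N\times N$ matrices and $1,F_1,\dots,F_L$ are linearly independent. We take the matrices traceless, which only affects the global phase. This is system~\eqref{eq:sys} with $\g=su(N)$ and $X=-iH$.

\subsection{Density matrix}

Let $T$ be the infimum of the times within which each of the maps $\rho\mapsto U\rho U^*$, $U\in U(N)$, can be produced by some control. Theorem~\ref{thm:main}, applied to $PU(N)$ and to $SU(N)$, gives~\eqref{eq:intro}.

\begin{thm}\label{thm:dm}
For the Hamiltonian~\eqref{eq:ham} with piecewise constant controls,
$$\frac1{2\delta}\le T\le\frac{\exp(C\log^3N)}\delta .$$
The same bounds hold for the time needed to attain every propagator in $SU(N)$.
\end{thm}

In particular, a family of $n$-qubit systems performs all gates in time $2^{\mathrm{poly}(n)}$ if and only if its distance to uncontrollability is at least $2^{-\mathrm{poly}(n)}$.

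Consider now the expansion $H(\e)=H_0+\e\mu_1+\dots+\e^L\mu_L$. If $V=\RR$, the supremum in~\eqref{eq:delta} is finite only when the $\mu_k$ are left unchanged. Then $\delta$ is the size of the smallest perturbation of the drift alone that destroys controllability. For $L=1$ this is, up to a factor $2$ due to the norm, the quantity introduced in~\cite{BBZ}.

If $V=[-a,a]$, our results also allow one to estimate $\delta$ without solving the nonconvex problem~\eqref{eq:delta}:
\begin{enumerate}
\item Put $\mu_0=H_0$, and form the matrix of the quadratic form
$$Q\mapsto\sum_{k=0}^La^{2k}\,|(i\mu_k)\cdot Q|^2$$
in an orthonormal basis of $\cS$. Its size is less than $N^4/2$.
\item Compute its smallest eigenvalue $\lambda$.
\item Return $\sqrt\lambda$. It agrees with $\delta$ up to a factor $C^L\exp(C\log^3N)$.
\end{enumerate}
Indeed, the coefficients of a polynomial of degree $L$ are bounded by $C^L$ times its maximum on $[-1,1]$, so $\sqrt\lambda$ and $\sigma$ agree up to a factor $C^L$. Moreover $\sigma\lesssim1/T\le2\delta$, and~\eqref{eq:ds} gives the reverse bound.

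\subsection{Wave function}

Let $T_\psi$ be the infimum of the times within which every unit vector of $\CC^N$ can be steered to every other one. Define $\delta_\psi$ as in~\eqref{eq:delta}, the infimum being over the systems whose Lie algebra is not transitive on the unit sphere. By~\cite{Tur}, these are the systems that are not wave function controllable. We use two known facts.
\begin{itemize}
\item The transitive subalgebras of $su(N)$ are $su(N)$ and, for even $N$, the conjugates of $sp(N/2)$; see~\cite{AD}.
\item There is an absolute constant $c>0$ such that the quotient of a unit sphere of dimension at least $2$ by a non-transitive compact group of isometries has diameter at least $c$; see~\cite{GLLM}.
\end{itemize}

\begin{thm}\label{thm:wf}
For the traceless Hamiltonian~\eqref{eq:ham} with piecewise constant controls,
$$\frac c{\delta_\psi}\le T_\psi\le\frac{\exp(C\log^3N)}{\delta_\psi}.$$
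\end{thm}

\begin{proof}
Note that $\|Y\|_\op\le\|Y\|$ on $su(N)$.

For the lower bound we follow the orbit argument of~\cite{GR}. Let $X'$ take values in a non-transitive subalgebra $\h$, and let $K$ be the closure of the corresponding group. Then $\h$ is an ideal in the Lie algebra of $K$. As the transitive subalgebras are simple, $K$ is not transitive. The image of a trajectory in the quotient of the sphere by $K$ has speed at most $\sup_v\|X(v)-X'(v)\|$. Hence $T_\psi\ge c/\delta_\psi$.

For the upper bound, fix $0<\delta_0<\delta_\psi$, and let $\Lambda=\exp(C'\log^3N)$ with $C'$ to be chosen. If $\delta\ge\delta_0/\Lambda$, the bound with $\delta_0$ in place of $\delta_\psi$ follows from Theorem~\ref{thm:dm}. Otherwise there is a system $X'$ generating a proper subalgebra $\h$, with
$$\sup_v\|X(v)-X'(v)\|<\delta_0/\Lambda .$$
By the definition of $\delta_\psi$, the algebra $\h$ is transitive, so we may assume that $\h=sp(N/2)$.

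No proper subalgebra of $\h$ is transitive, and the norms $\|\cdot\|$ of $\h$ and $su(N)$ agree on $\h$. So $X'$, viewed as a system on $Sp(N/2)$, has distance to uncontrollability at least $\delta_0/2$. By~\eqref{eq:ds}, we may apply Lemma~\ref{lem:frame} to it with $\sigma_0=\delta_0/\Lambda_0$, where $\Lambda_0=\exp(C\log^3N)$ does not depend on $C'$. We obtain $v_0$, $m\lesssim1$, $t\lesssim1/\sigma_0$, and elements $g_j'$ and $Y_j'$.

Every tangent vector $\xi$ to the sphere at $x$ can be written $\xi=Zx$ with $Z\in\h$ and $|Z|\le\|Z\|_\op\le\sqrt2|\xi|$. In quaternionic notation, write $\xi=xu+\xi_1$ with $u$ imaginary and $x^*\xi_1=0$, and take $Z=xux^*+\xi_1x^*-x\xi_1^*$. Consequently $\sum_j\langle\xi,Y_j'x\rangle^2\ge|\xi|^2/2$.

Apply to the original system the controls that produce the $g_j'$. By Duhamel's formula, they produce elements $g_j\in\cR_t$ with $\|g_j-g_j'\|_\op\le t\delta_0/\Lambda$. Put $a=|X'(v_0)|\gtrsim\sigma_0$, $Y=X(v_0)/a$ and $Y_j=\Ad_{g_1\cdots g_j}Y$. Then $|Y_j-Y_j'|\lesssim\Lambda_0/\Lambda$. For large $C'$, we have $|Y|\le2$ and~\eqref{eq:span} holds on the sphere. Lemma~\ref{lem:cover} gives $T_\psi\lesssim\Lambda_0/\delta_0$. It remains to let $\delta_0$ increase to $\delta_\psi$.
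\end{proof}

\begin{rem}
The factor in the upper bound of Theorem~\ref{thm:dm} must grow at least linearly with $N$. Take $H(\e)=H_0+\e\mu$ and $V=\RR$, with $H_0$ the adjacency matrix of a path on $N$ vertices and $\mu$ diagonal with all differences $\mu_{jj}-\mu_{kk}$, $j\ne k$, distinct. A proper subalgebra containing $i\mu$ has some entry $(j,j+1)$ identically zero, so $\delta\ge1$. The commutator of $H(\e)$ with $\mathrm{diag}(1,\dots,N)$ has operator norm at most $2$, so $T\ge(N-1)/2$. We do not know whether $\exp(C\log^3N)$ can be replaced by a power of $N$. The only loss that is not polynomial comes from the number of scales used in the proof of Theorem~\ref{thm:stab}.
\end{rem}

\end{document}
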